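# A Patch of the Risk Function Generically Determines an Unknown Stochastic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed risk estimators extend safety probabilities from a small set of states and short horizons to the whole state–time domain. Their guarantees assume that the dynamics are known. We prove that, for generic systems, the risk data themselves determine the dynamics. Consider a diffusion in dimension at least two with unknown drift and unknown scalar noise magnitude. Let $F(x,T;\ell)$ be the probability that it keeps a safety margin $\ell$ up to time $T$ when started at $x$. For a residual set of systems, the values of $F$ on an arbitrarily small box in $(x,T,\ell)$ determine both coefficients at every state with margin at least $\ell$. Reversibility is not assumed, no positions along trajectories are observed, and the competing system need not be generic. Consequently, PDE-constrained least squares recovers long-term risk throughout the safe set from binary outcomes of short rollouts, none of which leaves that set. The statement fails for every one-dimensional system and for Brownian motion in a ball.

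## I. Introduction

Long-term risk is expensive to measure, because failures are rare and long experiments are costly. Wang, Chern and Nakahira [1] characterize the distribution of the safety margin by a convection–diffusion equation. They use this equation to extend risk estimates from a sub-region and a short horizon to all states and longer horizons. Their error bound needs the coefficients of the equation, and they name unknown dynamics as the first direction for future work.

With known coefficients, the equation already determines the risk. With unknown coefficients, it is unclear whether local risk data contain the answer at all. A risk label records only whether one scalar stayed above a threshold. It does not record where the trajectory went or where it crossed.

We show that the data generically do contain the answer. Any small patch of the function $F(x,T;\ell)$ of [1] determines the drift and the noise magnitude on the whole region enclosed by the observed margins (Theorem 1). This makes risk learning with unknown dynamics consistent (Theorem 2). Neither genericity nor the restriction on the dimension can be removed (Examples 1 and 2).

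Section II reviews earlier work, and Sections III and IV set up the problem. Section V states the identifiability theorem, Section VI applies it to learning, and Section VII gives the examples. Section VIII concludes. The theorems are proved in the Appendix.

## II. Related Work

### A. Inverting exit probabilities

The uniqueness results for exit-time data that we know of are one-dimensional. Bal and Chou [2] reconstruct a diffusion on an interval from first-exit time distributions. Newton and Vega Coso [3] identify both coefficients from exit observations across an interval and find the minimax rates. Touhami [4] varies the exit threshold, as we do, for diffusions on a family of rays. Multidimensional results such as [5], [6] use distributions of the state itself.

### B. Inverse problems with few measurements

Convection terms can be recovered from the Cauchy data of all solutions [7], [8]. Our last step uses these theorems. Risk data supply only one boundary input, the constant $1$, and observe the response far from the boundary. Our main work is to close that gap.

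Cheng and Yamamoto [9] pack many experiments into one specially designed input. Our proof also packs many experiments into one data set, but the unknown coefficients carry them. Feizmohammadi and Krupchyk [10] prove generic uniqueness from one passive interior measurement. Their spectral method treats self-adjoint operators and places geometric conditions on the observation set. We need neither restriction. Using solutions as coordinates, as we do in Lemma 5, follows the Poisson embedding approach of [11].

## III. Preliminaries

We write $C^{k-1,1}$ for functions whose derivatives of order $k-1$ are Lipschitz, and $\langle\cdot,\cdot\rangle$ for the integral of a product. A set is *residual* if it contains a countable intersection of open dense sets. Residual subsets of an open set in a Banach space are dense. We put $\mathbb N=\{1,2,\dots\}$. We use the maximum principle, Schauder estimates [12] and elliptic unique continuation freely.

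## IV. Problem Statement

### A. System description

The state $X_t\in\mathbb R^n$ solves
$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t ,$$
where $W$ is an $n$-dimensional Brownian motion and $\sigma>0$ is scalar. The system $\theta=(f,\sigma)$ is unknown.

The barrier function $\phi\in C^\infty(\mathbb R^n)$ is known. We assume that the safe set $\mathcal C=\{\phi\ge0\}$ is compact and that $\nabla\phi\neq0$ on $\{\phi=0\}$. Let $\mathcal S^k$ and $\mathcal S^{k-1,1}$ be the sets of systems with coefficients in $C^k(\mathcal C)$ and $C^{k-1,1}(\mathcal C)$. We give $\mathcal S^k$ the $C^k$ topology.

Put $D_\ell=\{\phi>\ell\}$ and $\Sigma_\ell=\{\phi=\ell\}$. The distribution of the safety margin, which we call the *risk function*, is
$$F_\theta(x,T;\ell)=\mathbb P_x\Big(\min_{0\le t\le T}\phi(X_t)\ge\ell\Big),\qquad \ell\ge 0 .$$

**Definition 1 (Patch).** A level $\ell>0$ is *admissible* if $\Sigma_\ell$ is nonempty and connected and $\nabla\phi\ne0$ on it. A *patch* is a nonempty product $\omega\times I\times J$. Here $I\subset(0,\infty)$ is a bounded open interval, $J$ is an open interval of admissible levels, and $\omega$ is an open ball with $\phi>\sup J$ on $\bar\omega$.

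Admissible levels form an open set, and each has connected $D_\ell$. If $\partial\mathcal C$ is connected, all small positive levels are admissible.

### B. Objective and scope

We ask two questions.

- Does $F_\theta$ on one patch determine $\theta$, and hence the risk outside the patch?
- Can that risk be learned from binary outcomes sampled in the patch?

Some restriction on the noise is necessary. If the whole noise matrix were unknown, any change of coordinates that fixes $\omega$ and preserves $\phi$ would leave the data unchanged.

## V. Identifiability from Risk Probabilities

**Theorem 1.** *Let $n\ge2$ and $k\ge6$. For every barrier function as above, there is a residual set $\mathcal G\subset\mathcal S^k$ with the following property. If $\theta\in\mathcal G$, $\theta'\in\mathcal S^{k-1,1}$, and $F_\theta=F_{\theta'}$ on some patch $\omega\times I\times J$, then*
$$f=f'\quad\text{and}\quad\sigma=\sigma'\qquad\text{on }\{\phi>\inf J\}.$$
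*In particular, $F_\theta(x,T;\ell)=F_{\theta'}(x,T;\ell)$ for all states $x$, all horizons $T$ and all $\ell>\inf J$.*

One set $\mathcal G$ serves all patches. If $\inf J=0$, the system is determined on the entire safe set.

The proof rests on the following mechanism. Suppose a coefficient contains a small ripple $g(x)\cos(\nu\phi(x))$. Then $F$ oscillates in $\ell$ at frequency $\nu$. After a Laplace transform in $T$, the amplitude of this oscillation solves the risk equation with boundary data built from $g$.

If every system in some open set had an indistinguishable competitor, the competitors would have to imitate all such ripples. Ripples in the noise and in the drift enter with different weights, and we show that imitating both forces the competitor to match exit points one by one. The matching map is conformal, which leads to a problem with full Cauchy data.

**Remark 1.** The proof also gives a statement at fixed accuracy. Fix a patch, a level $\ell\in J$, a tolerance, and upper and ellipticity bounds on the competitor. Then the systems determined on $D_\ell$ up to that tolerance contain an open dense set.

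## VI. Physics-informed Learning with Unknown Dynamics

### A. Learning framework

We identify $\theta$ with
$$A=2/\sigma^2,\qquad B=2f/\sigma^2,$$
and let $\mathcal K_M$ be the set of systems with $\|(A,B)\|_{C^{k-1,1}}\le M$ and $A\ge1/M$. It is compact in $C^{k-1}(\mathcal C)$.

Fix a patch with $\inf J=0$, and draw $z_i=(x_i,T_i,\ell_i)$ independently and uniformly from it. Run the system from $x_i$ until time $T_i$, stopping early if the margin falls to $\ell_i$. Record $Y_i=0$ if the rollout was stopped early, and $Y_i=1$ otherwise. No rollout leaves the safe set. Choose
$$\hat\theta_m\in\arg\min_{\theta'\in\mathcal K_M}\ \sum_{i=1}^m\big(Y_i-F_{\theta'}(z_i)\big)^2 .$$
This is the data loss of [1], with the PDE imposed exactly and its coefficients learned.

### B. Performance analysis

**Theorem 2.** *If $\theta\in\mathcal G\cap\mathcal K_M$, then almost surely $\hat\theta_m\to\theta$ in $C^{k-1}(\mathcal C)$ and, for every $T_1>0$,*
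$$\sup_{x\in\mathcal C,\ T\ge T_1}\big|F_{\hat\theta_m}(x,T;0)-F_\theta(x,T;0)\big|\longrightarrow0 .$$

## VII. Examples

Let $\phi(x)=1-|x|^2$.

**Example 1 (Every one-dimensional system fails).** Let $n=1$, and drop connectedness from Definition 1. Take an interval $E\subset D_{\sup J}$ disjoint from $\omega$, and a smooth diffeomorphism $H$ that is the identity outside $E$. By Itô's formula, $H(X)$ is another system $\theta'$ of the same regularity. It satisfies
$$F_{\theta'}(H(x),T;\ell)=F_\theta(x,T;\ell),\qquad \ell\in J,$$
so the two systems agree on the patch. The mean exit time is not constant on $E$, because the generator maps it to $-1$. For suitable $H$, the two risk functions therefore differ on $E$.

**Example 2 (Genericity is needed).** Let $n\ge2$ and let $X$ be Brownian motion. Apply the same construction to $|X|$, using an interval of positive radii whose shell lies in $D_{\sup J}$ and misses $\omega$. Write the generator of $H(|X|)$ as $\frac12a(r)^2\partial_r^2+b(r)\partial_r$. This is the radial part of the smooth system
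$$\sigma'(x)=a(r),\qquad f'(x)=\Big(b(r)-\frac{(n-1)a(r)^2}{2r}\Big)\frac xr,\qquad r=|x| .$$
Its risk function equals that of Brownian motion on the patch, but not everywhere.

## VIII. Conclusion

In dimension two and higher, a patch of the safety-margin distribution generically determines the dynamics inside the observed margins, and with them the risk at every horizon. The result is qualitative. It gives no sample-size bound and does not certify a particular system. It also leaves open thin subfamilies such as constant noise, degenerate noise, and data at a single margin.

## References

1. Z. Wang, A. Chern, Y. Nakahira, "Generalizable physics-informed learning for stochastic safety-critical systems," arXiv:2407.08868.
2. G. Bal, T. Chou, "On the reconstruction of diffusions from first-exit time distributions," *Inverse Problems* 20, 2004.
3. T. Newton, J. A. Vega Coso, "From exit pairs to finite data: sharp minimax reconstruction for one-dimensional diffusions," arXiv:2612.37289.
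4. W. Touhami, "Sticky Walsh diffusions with general spinning measures," arXiv:2611.38737.
5. S. Albeverio, C. Marinelli, "Reconstructing the drift of a diffusion from partially observed transition probabilities," *Stochastic Process. Appl.* 115, 2005.
6. "On the identifiability of autonomous stochastic differential equations from time marginals," arXiv:2612.19814.
7. K. Krupchyk, G. Uhlmann, "Uniqueness in an inverse boundary problem for a magnetic Schrödinger operator with a bounded magnetic potential," *Comm. Math. Phys.* 327, 2014.
8. O. Imanuvilov, G. Uhlmann, M. Yamamoto, "Partial Cauchy data for general second order elliptic operators in two dimensions," *Publ. RIMS* 48, 2012.
9. J. Cheng, M. Yamamoto, "Identification of convection term in a parabolic equation with a single measurement," *Nonlinear Anal.* 50, 2002.
10. A. Feizmohammadi, K. Krupchyk, "Inverse spectral problems with sparse data and applications to passive imaging on manifolds," arXiv:2507.22723.
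11. M. Lassas, T. Liimatainen, M. Salo, "The Poisson embedding approach to the Calderón problem," *Math. Ann.* 377, 2020.
12. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
13. A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, 1983.
14. M. I. Vishik, L. A. Lyusternik, "Regular degeneration and boundary layer for linear differential equations with small parameter," *Uspekhi Mat. Nauk* 12, 1957.

## Appendix: Proofs

### A. Reduction to an elliptic problem

In Parts A–D, $J$ is a compact interval of admissible levels, $\ell_+=\max J$, and $\omega$ is a ball with $\bar\omega\subset D_{\ell_+}$. Primes mark objects belonging to $\theta'$.

Let $\tau_\ell$ be the exit time from $D_\ell$. The boundary is smooth and the noise is nondegenerate, so $F(x,T;\ell)=\mathbb P_x(\tau_\ell>T)$. For $\lambda>0$, the function
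$$u_{\ell,\lambda}(x)=\mathbb E_xe^{-\lambda\tau_\ell}=1-\lambda\int_0^\infty e^{-\lambda T}F(x,T;\ell)\,dT$$
equals $1$ on $\Sigma_\ell$ and solves $L_\lambda u=0$ in $D_\ell$, where
$$L_\lambda=\Delta+B\cdot\nabla-\lambda A .$$

The Dirichlet semigroup is analytic on $L^p$, with generator domain in $W^{2,p}$ [13, §7.3]. Taking $p>n$ shows that $F$ is analytic in $T>0$. Equality of two risk functions on $\omega\times I\times J$ therefore gives
$$u_{\ell,\lambda}=u'_{\ell,\lambda}\quad\text{on }\omega,\qquad \ell\in J,\ \lambda>0. \tag{1}$$

Put $\rho=|\nabla\phi|$ and $\partial_s=\rho^{-2}\nabla\phi\cdot\nabla$. The flow of $\partial_s$ identifies each $\Sigma_\ell$ with one manifold $\Sigma$. It identifies the shell $S=\phi^{-1}(J)$ with $J\times\Sigma$, where the first coordinate is $s=\phi$. Define on $S$
$$N_\lambda(y)=-\partial_su_{\ell,\lambda}(y)\big|_{\ell=\phi(y)} .$$
Hopf's lemma and the gradient estimate at scale $\lambda^{-1/2}$ give
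$$0<N_\lambda\le C\sqrt\lambda\qquad(\lambda\ge1). \tag{2}$$

We often suppress $\lambda$. Let $P_\ell g(x)=\mathbb E_x[e^{-\lambda\tau_\ell}g(X_{\tau_\ell})]$ be the solution of $Lv=0$ with boundary values $g$. If $w\in C^2(\bar D_\ell)$ vanishes on $\Sigma_\ell$, Green's formula gives
$$\langle -L^*w,P_\ell g\rangle=\int_{\Sigma_\ell}g\,\rho\,\partial_sw\,dS . \tag{3}$$
By bounded convergence, this extends from smooth to bounded Borel $g$. In particular, $P_\ell$ is well defined on $L^\infty(\Sigma_\ell)$.

**Lemma 1.** *If $g\in L^\infty(\Sigma_\ell)$ and $P_\ell g=0$ on $\omega$, then $g=0$ almost everywhere.*

*Proof.* By unique continuation, $P_\ell g=0$ in $D_\ell$. In (3), $\rho\,\partial_sw$ can be any smooth function on $\Sigma_\ell$. ∎

### B. Oscillations in the margin variable

**Lemma 2.** *Let $\theta_j\in\mathcal K_M$ converge uniformly to $\theta$, and let $\nu_j\to\infty$. Suppose that, in the weak-star topology of $L^\infty(S)$,*
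$$e^{-i\nu_j\phi}\rho^{-2}\,\partial_s^kA_j\rightharpoonup\alpha,\qquad e^{-i\nu_j\phi}\rho^{-2}\,\nabla\phi\cdot\partial_s^kB_j\rightharpoonup\beta .$$
*Then for all $\lambda>0$, $\chi\in C_c^\infty(\omega)$ and $\zeta\in C_c^\infty(\operatorname{int}J)$,*
$$(i\nu_j)^{k+2}\int\zeta(\ell)e^{-i\nu_j\ell}\langle\chi,u^j_\ell\rangle\,d\ell\ \longrightarrow\ -\int\zeta(\ell)\,\big\langle\chi,P_\ell(\lambda\alpha+N\beta)\big\rangle\,d\ell .$$
*Here $u^j$ belongs to $\theta_j$, while $P_\ell$ and $N$ belong to $\theta$.*

We call $(\alpha,\beta)$ the *amplitudes* of the sequence at the frequencies $\nu_j$.

*Proof.* We drop the index $j$. All constants are independent of it.

*Step 1: smoothing.* Put $h=\nu^{-1+1/(2k)}$. Extend $A,B$ beyond $\mathcal C$, and mollify at scale $h$ with a kernel whose moments of orders $1,\dots,k-1$ vanish. The resulting $A^\flat,B^\flat$ are bounded in $C^{k-1,1}$, and each further derivative costs a factor $h^{-1}$. The remainders $\delta A=A-A^\flat$ and $\delta B=B-B^\flat$ are uniformly $O(h^k)=O(\nu^{-k+1/2})$.

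Let $L^\flat,u^\flat_\ell,N^\flat$ belong to the mollified system. Let $w_\ell$ solve $(L^\flat)^*w_\ell=-\chi$ with zero boundary values. The Dirichlet problems for $L^\flat$ are uniformly invertible, by the maximum principle and compactness of the coefficients. The adjoint problems are uniformly invertible by duality.

Pull both problems back to a fixed domain by a smooth family of diffeomorphisms that follows the flow of $\partial_s$ on the boundary. Since $k\ge6$, their coefficients are bounded in $C^{4,1}$. Differentiating in $\ell$ and applying Schauder estimates gives two bounds:

- (a) $u^\flat_\ell(x)$ and $w_\ell(x)$ are bounded in $C^4$ jointly in $(\ell,x)$.
- (b) The $m$-th $\ell$-derivatives of their pullbacks are $O(h^{-m})$ in $C^2$, for every $m$.

Call a function *slow* if its $m$-th derivative in the level variable is $O(h^{-m})$ for every $m\ge0$. We have $\nu h=\nu^{1/(2k)}$. So the Fourier integral at frequency $\nu$ of a compactly supported slow function decays faster than every power of $\nu$. By (b), this applies to $\zeta(\ell)\langle\chi,u_\ell^\flat\rangle$.

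*Step 2: the linear term.* Let $\delta L=\delta B\cdot\nabla-\lambda\,\delta A$. Then $L^\flat(u_\ell-u^\flat_\ell)=-\delta L\,u_\ell$, so $\|u_\ell-u_\ell^\flat\|_{H^1}=O(h^k)$ and
$$\langle\chi,u_\ell-u^\flat_\ell\rangle=\int_{D_\ell}w_\ell\,\delta L\,u_\ell^\flat\,dx+O(h^{2k}).$$
The error is $o(\nu^{-k-2})$.

Multiply by $\zeta(\ell)e^{-i\nu\ell}$ and integrate first over $\ell<\phi(x)$. At the endpoint $\ell=\phi(x)$,
$$w_\ell=0,\qquad\partial_\ell w_\ell=-\partial_sw_\ell,\qquad \delta L\,u^\flat_\ell=-(\lambda\,\delta A+N^\flat\nabla\phi\cdot\delta B).$$
By (a), three integrations by parts in $\ell$ leave one leading boundary term and an error $O(\nu^{-3}h^k)$. Thus
$$\int\zeta e^{-i\nu\ell}\langle\chi,u_\ell\rangle\,d\ell=-\frac1{(i\nu)^2}\int_Se^{-i\nu\phi}\zeta(\phi)\,\partial_sw\,\big(\lambda\,\delta A+N^\flat\nabla\phi\cdot\delta B\big)\,dx+o(\nu^{-k-2}), \tag{4}$$
where $\partial_sw$ is evaluated with $\ell=\phi(x)$.

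*Step 3: the limit.* In shell coordinates, the integral on the right of (4) is a sum of terms
$$\int_\Sigma\int e^{-i\nu s}\,G\,(c-c^\flat)\,ds .$$
Here $c$ is $A$ or a component of $B$. The weight $G$ is slow by (b), and compactly supported in $s$. The part containing $c^\flat$ is negligible, since $Gc^\flat$ is slow.

Let $\tilde G$ be the binomial series for $(1-\partial_s/(i\nu))^{-k}G$, truncated after order $2k^2$. Then, uniformly,
$$\tilde G=G+o(1),\qquad (1-\partial_s/(i\nu))^k\tilde G=G+o(\nu^{-k}).$$
Integrating by parts $k$ times gives
$$\int e^{-i\nu s}Gc\,ds=(i\nu)^{-k}\int e^{-i\nu s}\tilde G\,\partial_s^kc\,ds+o(\nu^{-k}).$$
The weights $G$ converge uniformly to their counterparts for $\theta$, and $\partial_s^kc$ is bounded. Hence $(i\nu)^{k+2}$ times (4) converges to
$$-\int_S\zeta(\phi)\,\rho^2\,\partial_sw\,(\lambda\alpha+N\beta)\,dx ,$$
where $w$ now belongs to $\theta$. The coarea formula and (3) finish the proof. ∎

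### C. Boundary fluxes that distinguish points

Put $R_\lambda=\lambda/N_\lambda$. Let $\mathcal Q$ be the real span of the differences $R_{\lambda_1}-R_{\lambda_2}$ with $\lambda_1,\lambda_2\in\mathbb N$.

**Lemma 3.** *Every nonempty open subset of $\mathcal S^k$ contains a smooth system with the following property. There are an open interval $J_1\Subset\operatorname{int}J$ and $Q_0,\dots,Q_d\in\mathcal Q$ such that, on each $\Sigma_\ell$ with $\ell\in J_1$, we have $Q_0>0$ and $(Q_1,\dots,Q_d)/Q_0$ is an embedding.*

*Proof.* Start from any smooth system in the open set, and fix $\ell\in\operatorname{int}J$. In shell coordinates,
$$L_\lambda=\rho^2\partial_s^2+b\,\partial_s+\mathcal T-\lambda A,\qquad b=\Delta\phi+B\cdot\nabla\phi,$$
where $\mathcal T$ differentiates only along level sets. Adding a multiple of $\nabla\phi$ to $B$ changes only $b$.

We use a boundary-layer expansion [14]. Put $\kappa=\sqrt\lambda$ and $t=\kappa(s-\ell)$, and let $a=\sqrt A/\rho$ on $\Sigma_\ell$. Taylor expansion of the coefficients gives a formal solution $\sum_j\kappa^{-j}U_j(t,y)$ with $U_0=e^{-at}$. For $j\ge1$, the function $U_j$ is a polynomial in $t$ times $e^{-at}$, vanishes at $t=0$, and solves
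$$\partial_t^2U_j-a^2U_j=\frac{a\,t^{j-1}e^{-at}}{\rho^2\,(j-1)!}\,\partial_s^{j-1}b+\cdots . \tag{5}$$
The omitted terms involve $b$ only through $\partial_s^mb$ with $m<j-1$, and their tangential derivatives.

Truncations of this series, cut off away from $\Sigma_\ell$, have residuals of arbitrarily high order in $1/\kappa$. By the maximum principle and Schauder estimates,
$$N_\lambda\sim\sum_{j\ge0}\kappa^{1-j}N^{(j)},\qquad R_\lambda\sim\sum_{j\ge0}\kappa^{1-j}R^{(j)}\qquad\text{in }C^\infty(\Sigma_\ell).$$
Here $N^{(j)}=-\partial_tU_j|_{t=0}$, so $N^{(0)}=a$ and $R^{(0)}=1/a$. Integrating (5) against $e^{-at}$ gives, for $j\geq1$,
$$N^{(j)}=\frac{a\,\partial_s^{j-1}b}{\rho^2(2a)^j}+\cdots,\qquad \frac{R^{(j)}}{R^{(0)}}=-\frac{\partial_s^{j-1}b}{\rho^2(2a)^j}+\cdots,$$
with omitted terms of the same kind.

Take $d=2n-1$. By Whitney's theorem, $(R^{(2)},\dots,R^{(d+1)})/R^{(0)}$ is a $C^\infty$ limit of embeddings of $\Sigma_\ell$. The last display is triangular. So any nearby embedding is realized by successive small changes of $\partial_sb,\dots,\partial_s^db$ on $\Sigma_\ell$, that is, by a small smooth change of $B$. Make this change.

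It remains to approximate these coefficients by elements of $\mathcal Q$. As $\lambda\to\infty$, we have $\kappa^{-1}(R_{4\lambda}-R_\lambda)\to R^{(0)}$. For $j\ge2$, solve the Vandermonde system
$$\sum_{p=0}^jc_p2^{p(1-m)}=\delta_{mj},\qquad 0\le m\le j .$$
Then $\kappa^{j-1}\sum_pc_pR_{4^p\lambda}\to R^{(j)}$, and the equation with $m=1$ says that $\sum_p c_p=0$. Embeddings of a compact manifold are open in $C^1$. The required property therefore holds at the level $\ell$, and by continuity at nearby levels. ∎

### D. Matching exit points determines the system

**Lemma 4.** *Let $\theta$ be smooth and $\lambda>0$, and fix finitely many points of $D_\ell$. As $g$ ranges over $C^\infty(\Sigma_\ell)$, the 2-jets of $P_\ell g$ at these points take all values compatible with $Lv=0$ at each point.*

*Proof.* This is the usual Runge argument. Let $\mathcal E$ be a distribution of order at most two, supported at the points, that annihilates every $P_\ell g$. Solve $L^*w=\mathcal E$ with zero boundary values. Green's formula shows that the normal derivative of $w$ also vanishes.

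Since $n\ge2$, removing the points leaves $D_\ell$ connected. By unique continuation, $w$ is supported at the points. As $L^*w$ has order at most two, $w$ is a combination of point masses. So $\mathcal E(v)$ is a combination of the values of $Lv$ at the points. ∎

We use two published results. Let $D$ be a bounded smooth domain with connected boundary. Let $L_1,L_2$ be real second-order elliptic operators with smooth principal coefficients and $C^{5,1}$ lower-order coefficients. Assume that they coincide near $\partial D$ and have the same set of Cauchy data on $\partial D$.

- **(K1)** [7]. If $n\ge3$ and $L_j=\Delta+B_j\cdot\nabla-c_j$, then $B_1-B_2$ is curl-free, and $c_j+\frac14|B_j|^2+\frac12\operatorname{div}B_j$ is the same for $j=1,2$.
- **(K2)** [8]. If $n=2$, then up to a positive factor $L_2=e^{\eta}(H^*L_1)e^{-\eta}$. Here $H$ is a diffeomorphism of $\bar D$ fixing $\partial D$ pointwise, and $\eta$ vanishes on $\partial D$.

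The pullback is defined by $(H^*L)(v\circ H)=(Lv)\circ H$. Statement (K1) is the theorem of [7] for the magnetic potentials $-iB_j/2$. In that case $B_1-B_2=2\nabla\eta$ with $\eta=0$ near $\partial D$, and so $L_2=e^\eta L_1e^{-\eta}$.

**Lemma 5.** *Let $\theta$ be smooth, let $\theta'\in\mathcal S^{k-1,1}$, and let $J_1\subset J$ be an open interval. Suppose that for almost every $\ell\in J_1$ there is a measurable map $\psi:\Sigma_\ell\to\Sigma_\ell$ with*
$$P_\ell g=P'_\ell(g\circ\psi)\quad\text{on }\omega,\qquad g\in C^\infty(\Sigma_\ell),\ \lambda\in\{1,2\}. \tag{6}$$
*Then $\theta=\theta'$ on $D_{\ell_+}$.*

*Proof.* Call these levels *good*. For a good $\ell_0$ and smooth $g$, put $v=P_{\ell_0}g$ and $v'=P'_{\ell_0}(g\circ\psi)$. If $\ell>\ell_0$ is good, then on $\omega$
$$P_\ell'v'=v'=v=P_\ell v=P'_\ell(v\circ\psi).$$
By Lemma 1,
$$v'=v\circ\psi\quad\text{almost everywhere on every good }\Sigma_\ell\text{ with }\ell>\ell_0 . \tag{7}$$

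*Step 1: $\psi$ is conformal.* Fix $\ell_0<\ell_1<\ell_2$ in $J_1$, with $\ell_0$ good, and let $S_1=\phi^{-1}((\ell_1,\ell_2))$. By Lemma 4 and compactness, finitely many of the solutions $v$ form an embedding $\mathbf v$ of $\bar S_1$. By (7) and continuity, the corresponding $\mathbf v'$ maps $\bar S_1$ into $\mathbf v(\bar S_1)$.

We may therefore replace $\psi$ on $S_1$ by $\mathbf v^{-1}\circ\mathbf v'$. This map is of class $C^{k+1}$ and satisfies $\phi\circ\psi=\phi$. Identity (7) then holds throughout $S_1$, for every $g$.

Apply $L'$ to $v\circ\psi$:
$$\operatorname{tr}\big(D\psi D\psi^{\mathsf T}\operatorname{Hess}v\big)+(\Delta\psi+D\psi\,B')\cdot\nabla v-\lambda A'v=0,$$
where $v$ and its derivatives are evaluated at $\psi(y)$. By Lemma 4, this relation is a multiple $c(y)$ of $Lv=0$. Thus
$$D\psi D\psi^{\mathsf T}=c\,\mathrm{Id},\qquad A'=c\,A\circ\psi,\qquad L'=c\,\psi^*L\quad\text{on }S_1 .$$
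The second identity gives $c>0$. So $\psi$ is conformal, and it restricts to a covering of each connected level set by itself.

*Step 2: equal Cauchy data.* Fix a good $\ell\in(\ell_1,\ell_2)$ and put $D=D_\ell$. We extend $\psi$ from a neighborhood of $\partial D$ to a smooth diffeomorphism $\Psi$ of $\bar D$.

If $n\ge3$, Liouville's theorem makes $\psi$ a Möbius map. It preserves $\Sigma_\ell$ and each of its sides, so we take $\Psi$ to be that map.

If $n=2$, then $\psi$ is a conformal self-covering of the annulus $S_1$, which has finite modulus. Its degree is therefore one. Since $\bar D$ is a closed disc, a smooth extension $\Psi$ exists.

Now use (7) with this $\ell$ as the base level. For every smooth $g$, the functions $P'_\ell(g\circ\psi)$ and $(P_\ell g)\circ\Psi$ agree near $\partial D$. Extend $c$ to a smooth positive function on $\bar D$, using the conformal factor of $\Psi$ when $n\ge3$. Then $L'$ and $c\,\Psi^*L$ coincide near $\partial D$ and have the same Cauchy data.

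*Step 3: equality of the systems.* Apply (K1) or (K2). When $n=2$, comparing principal parts shows that $\Psi\circ H$ is conformal. It is determined by its boundary values, so it does not depend on $\lambda$. Rename it $\Psi$.

In all dimensions, $\Psi$ is now conformal. Write $c\,\Psi^*L_\lambda=\Delta+\tilde B\cdot\nabla-\lambda\tilde A$, where $c$ is its conformal factor. Then
$$L'_\lambda=e^{\eta}\big(\Delta+\tilde B\cdot\nabla-\lambda\tilde A\big)e^{-\eta},\qquad\eta|_{\partial D}=0,\qquad\lambda=1,2 .$$
The first-order terms show that $\eta$ is the same for both values of $\lambda$. Applying both identities to the constant $1$ gives $A'=\tilde A$ and $(\Delta+\tilde B\cdot\nabla)e^{-\eta}=0$. By the maximum principle, $e^{-\eta}=1$.

It follows that $P'_\ell(g\circ\psi)=(P_\ell g)\circ\Psi$ in all of $D$. By (6), $(P_\ell g)\circ\Psi=P_\ell g$ on $\omega$ for every $g$. These solutions separate points by Lemma 4, so $\Psi$ is the identity on $\omega$. Being analytic, it is the identity on $D$. Hence $\theta=\theta'$ on $D\supset D_{\ell_+}$. ∎

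### E. Proof of Theorem 1

For $J,\omega$ as in Part A and $M\in\mathbb N$, let $Z(J,\omega,M)$ be the set of $\theta\in\mathcal S^k$ for which some $\theta'\in\mathcal K_M$ satisfies (1) and
$$\|(A,B)-(A',B')\|_{C(\bar D_{\ell_+})}\ge1/M . \tag{8}$$
This set is closed, because $\mathcal K_M$ is compact and solutions depend continuously on the coefficients. We show that it has empty interior.

Suppose otherwise. Choose a smooth $\theta$ in its interior, with $J_1$ and $Q_0,\dots,Q_d$ as in Lemma 3.

*Step 1: adding ripples.* Let $(e_p)_{p\ge1}$ be an orthonormal basis of real Laplace eigenfunctions on $\Sigma$, ordered by eigenvalue. Extend them to $S$ to be constant along the flow. Choose $r$ with $\sum_p p^{-r}\|e_p\|_{C^k}<\infty$, and choose $\xi\in C_c^\infty(\operatorname{int}J)$ equal to $1$ on $J_1$. For $j\in\mathbb N$, set
$$A_j=A+\varepsilon\,\xi(\phi)\,\rho^2\sum_p p^{-r}e_p\,\frac{\cos(2pj\phi)}{(2pj)^k},$$
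$$B_j=B+\varepsilon\,\xi(\phi)\,\nabla\phi\sum_p p^{-r}e_p\,\frac{\cos((2p+1)j\phi)}{((2p+1)j)^k}.$$

The perturbations are $O(\varepsilon)$ in $C^k$, uniformly in $j$. So for a fixed small $\varepsilon>0$, every $\theta_j$ lies in $Z(J,\omega,M)$. Also $\theta_j\to\theta$ uniformly.

By the Riemann–Lebesgue lemma, the amplitudes of $(\theta_j)$ over $J_1$ are $(c_pe_p,0)$ at the frequencies $2pj$ and $(0,c_pe_p)$ at the frequencies $(2p+1)j$. Here $c_p=i^k\varepsilon p^{-r}/2$.

*Step 2: the competitors.* Choose a competitor $\theta'_j\in\mathcal K_M$ for each $\theta_j$. Pass to a diagonal subsequence along which $\theta'_j\to\theta'\in\mathcal K_M$ and the amplitudes of $(\theta_j')$ exist at the frequencies $mj$, for every $m\in\mathbb N$. These amplitudes are bounded independently of $m$. The pair $\theta,\theta'$ still satisfies (1) and (8).

Apply Lemma 2 to both sequences. The left sides agree by (1). After dividing by $c_p$, we obtain Borel functions $\alpha_p,\beta_p,\tilde\alpha_p,\tilde\beta_p$ on $S$. They are bounded by $Cp^r$ and do not depend on $\lambda$. For almost every $\ell\in J_1$ and all $p,\lambda\in\mathbb N$, they satisfy
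$$P_\ell(\lambda e_p)=P'_\ell(\lambda\alpha_p+N'_\lambda\beta_p),\qquad P_\ell(N_\lambda e_p)=P'_\ell(\lambda\tilde\alpha_p+N'_\lambda\tilde\beta_p)\qquad\text{on }\omega. \tag{9}$$

*Step 3: matching exit points.* Fix such an $\ell$. For $y\in\Sigma_\ell$, the polynomial bound lets us define a distribution on $\Sigma_\ell$ by
$$\alpha_y(g)=\sum_p\langle g,e_p\rangle\,\alpha_p(y).$$
Define $\beta_y,\tilde\alpha_y,\tilde\beta_y$ in the same way, and put
$$\mu_{y,\lambda}=\alpha_y+\lambda^{-1}N'_\lambda(y)\,\beta_y . \tag{10}$$
Summing the first identity of (9) gives, for every smooth $g$,
$$P_\ell g=P'_\ell\big[y\mapsto\mu_{y,\lambda}(g)\big]\quad\text{on }\omega. \tag{11}$$

Take $g=1$ in (11) and compare with (1). Then take $g=N_\lambda e_p$, which is smooth because $\theta$ is, and compare with the second identity of (9). By Lemma 1, for almost every $y$ and all $\lambda\in\mathbb N$,
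$$\mu_{y,\lambda}(1)=1,\qquad N_\lambda\,\mu_{y,\lambda}=\lambda\tilde\alpha_y+N'_\lambda(y)\,\tilde\beta_y . \tag{12}$$
In the second identity, $N_\lambda$ is a smooth function multiplying a distribution, while $N'_\lambda(y)$ is a number.

Divide that identity by $\lambda$ and let $\lambda\to\infty$. We have $N'_\lambda(y)/\lambda\to0$ by (2), and $N_\lambda/\lambda\to0$ in $C^\infty(\Sigma_\ell)$ by the expansion in Lemma 3. Hence $\tilde\alpha_y=0$, and
$$\mu_{y,\lambda}=N'_\lambda(y)\,N_\lambda^{-1}\tilde\beta_y . \tag{13}$$
In particular, $\tilde\beta_y\ne0$.

Combining (10) and (13) gives $R_\lambda\tilde\beta_y=R'_\lambda(y)\alpha_y+\beta_y$. Taking differences in $\lambda$ removes $\beta_y$. So there are real numbers $q_0,\dots,q_d$ with
$$Q_m\tilde\beta_y=q_m\alpha_y,\qquad 0\le m\le d .$$
Since $Q_0>0$ and $\tilde\beta_y\ne0$, we have $q_0\neq0$. Therefore
$$\big(Q_m/Q_0-q_m/q_0\big)\,\tilde\beta_y=0,\qquad 1\le m\le d .$$

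The functions $Q_m/Q_0$ separate points, so $\tilde\beta_y$ is supported at a single point $\psi(y)$. They also include local coordinates at that point, so $\tilde\beta_y$ is a multiple of $\delta_{\psi(y)}$. By (12) and (13),
$$\mu_{y,\lambda}=\delta_{\psi(y)}\qquad\text{for every }\lambda\in\mathbb N .$$
The map $\psi$ is measurable, because $y\mapsto\mu_{y,1}(g)$ is measurable for every smooth $g$.

Now (11) is the hypothesis (6) of Lemma 5. Thus $\theta=\theta'$ on $D_{\ell_+}$, which contradicts (8). So $Z(J,\omega,M)$ is nowhere dense.

*Step 4: conclusion.* Let $\mathcal G$ be the complement of the union of the sets $Z(J,\omega,M)$ over all $M\in\mathbb N$, all $J$ with rational endpoints, and all $\omega$ with rational center and radius. Then $\mathcal G$ is residual.

Let $\theta\in\mathcal G$ and $\theta'\in\mathcal S^{k-1,1}$ have the same risk function on a patch, and let $\ell$ be one of its levels. Inside the patch, choose rational $J$ and $\omega$ with $\max J\le\ell$. Then (1) holds, and $\theta'\in\mathcal K_M$ for all large $M$. Hence (8) fails for all large $M$, and $\theta=\theta'$ on $D_\ell$. These sets $D_\ell$ exhaust the region in the theorem. ∎

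### F. Proof of Theorem 2

By parabolic Schauder estimates and uniqueness, $F_{\theta'}(z)$ is continuous in $\theta'\in\mathcal K_M$ and in $z$ in the patch. The loss is bounded and $\mathcal K_M$ is compact. The uniform law of large numbers therefore applies: almost surely, the average loss converges uniformly on $\mathcal K_M$ to
$$\mathbb E\big(F_{\theta'}(z_1)-F_\theta(z_1)\big)^2+\text{constant}.$$

Every limit point $\theta'$ of $(\hat\theta_m)$ minimizes this expression, so $F_{\theta'}=F_\theta$ on the patch. Since $\inf J=0$, Theorem 1 gives $\theta'=\theta$ on $\mathcal C$. By compactness, $\hat\theta_m\to\theta$ in $C^{k-1}(\mathcal C)$.

The same parabolic estimates give uniform convergence of the risk functions on $\mathcal C\times[T_1,T_2]$, for each $T_2$. Mean exit times from $\mathcal C$ are bounded uniformly over $\mathcal K_M$. By Markov's inequality, both probabilities are at most $C/T_2$ whenever $T\ge T_2$. Letting $T_2\to\infty$ completes the proof. ∎
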